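# Generalized Covering, Conflicts and Minimum Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns a covering integer program in which each service unit is assigned a capacity level. Ball and Lin proved that it can be solved in polynomial time when every customer has at most two service units and the adjacency graph of the units is bipartite. We give a short proof of their theorem. Two levels are joined by an edge when together they fail some customer, and each level is weighted by the cost of moving one level higher. The lowest levels left out of a minimum weight vertex cover then form an optimal solution. The only outside result used is that a minimum cut can be found in polynomial time. Under the same hypotheses, we also give brief proofs that the set covering formulation is balanced and has integer extreme points.

## 1. Introduction

This paper concerns a generalized covering problem that Ball and Lin [1] used to model emergency vehicle location and the design of reliable systems. There is a set $N_1$ of customers and a set $N_2$ of service units. Unit $j$ is either left unused or operated at one level $k\in\{1,\dots,M_j\}$, where it contributes $a_{jk}$ and costs $w_{jk}$. Customer $i$ requires a total contribution of $r_i$ from the units in a set $\mathrm{COV}(i)\subseteq N_2$. The integer program is:

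(CV-IP)

$$\text{Min}\quad \sum_{j\in N_2}\sum_{k=1}^{M_j} w_{jk}x_{jk}$$

s.t.

$$\sum_{j\in \mathrm{COV}(i)}\sum_{k=1}^{M_j} a_{jk}x_{jk}\ge r_i\quad\text{for } i\in N_1,\tag{1}$$

$$\sum_{k=1}^{M_j}x_{jk}\le 1\quad\text{for } j\in N_2,\tag{2}$$

$$x_{jk}\in\{0,1\}\quad\text{for all } j,k.$$

As in [1], the data are positive, and $a_{jk}$ and $w_{jk}$ are nondecreasing in $k$. The ordering loses no generality, since dominated levels can be discarded and the others sorted. The differences between successive levels are otherwise arbitrary.

The problem is called 2-CV-IP when $|\mathrm{COV}(i)|\le 2$ for all $i$. Its *adjacency graph* has node set $N_2$, and two units are adjacent when they share a customer. We reprove the main result of [1].

**Theorem 1 (Ball and Lin).** There is a polynomial time algorithm for the instances of 2-CV-IP whose adjacency graph is bipartite.

Section 2 contains the whole proof. Section 3, which is not needed for Theorem 1, recovers the balance and integrality results of [1].

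We now compare the argument with earlier ones. Ball and Lin replace (1) by set covering inequalities, show that (2) can be dropped, and prove that the new matrix is balanced. They then appeal to the integrality theorem for balanced matrices and to polynomial time linear programming.

The shortest other route known to us adapts the treatment of two-variable inequalities by Hochbaum and Naor [6] and by Hochbaum, Megiddo, Naor and Tamir [5]. (See [4, Section 5] for an account, and [2] for related work on nonlinear constraints and costs.) One introduces a binary variable for each statement "unit $j$ is above level $k$" and links the variables of each unit by a chain of order constraints. Each customer is translated into clauses by computing a threshold for each level. Complementing the variables on one side of the bipartition gives a closure problem with weights of both signs, which Picard's reduction [10] turns into a cut problem. The labeling networks of [7] and [11] reach a cut problem directly, but they also need a chain for each variable, with arcs that force it to be cut exactly once.

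We keep the threshold idea and its incremental costs. The simplification is that *consistency among the levels of a unit need not be enforced*. If every failing pair of levels is recorded, then any vertex cover of finite weight, consistent or not, yields a solution by taking the first level it omits in each unit. This removes the chains, the threshold computation, the complementation and the closure problem. Every source-to-sink path in our network has three arcs, so its cuts can be read off at once. The network may have more arcs than the earlier ones, and we claim no gain in speed over them.

The graph we use has several precedents. Graphs on variable-value pairs are standard in constraint satisfaction [8]. Sewell [12] converts binary programs with two variables per inequality to stable set problems by transitive closure. Kao, Lam, Sung and Ting [9] unfold nodes into levels in a setting that corresponds to $a_{jk}=w_{jk}=k$. Closest in form is a graph that Seyed Fakhari [13] uses to polarize symbolic powers of cover ideals. Up to isolated nodes, it is our graph when $a_{jk}=k$ and all $r_i$ and $M_j$ equal one integer. His Lemma 3.4 is an algebraic counterpart of Proposition 1 for that case. None of these results is used below.

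## 2. Reduction For 2-Cover Constraints

We use one standard fact [3]. In a directed graph with $n$ nodes and nonnegative arc capacities, a minimum capacity set of arcs meeting every $s$-$t$ path (a *minimum cut*) can be found in $O(n^3)$ arithmetic operations and comparisons, and in polynomial time for rational data.

Let level $0$ stand for an unused unit, with $a_{j0}=w_{j0}=0$. A binary solution of (2) is then a *plan* $\ell$, which gives each unit a level $\ell_j\in\{0,\dots,M_j\}$ and has cost $w(\ell)=\sum_j w_{j\ell_j}$.

Let $L$ and $R$ be the two sides of the adjacency graph. Add to each side a dummy unit having only level $0$, and put it in every set $\mathrm{COV}(i)$ that misses that side. Costs and feasibility are unchanged, and each customer now has exactly one unit in $L$ and one in $R$.

The *conflict graph* $H$ has a node $(j,k)$ for each unit $j$ and each $k=0,\dots,M_j$. Nodes $(j,k)$ and $(j',k')$ are adjacent when, for some customer $i$,

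$$\mathrm{COV}(i)=\{j,j'\}\quad\text{and}\quad a_{jk}+a_{j'k'}<r_i .$$

Thus a plan $\ell$ is feasible exactly when no two of the nodes $(j,\ell_j)$ are adjacent. Give the nodes the nonnegative weights

$$d(j,k)=w_{j,k+1}-w_{jk}\quad\text{for } k<M_j,\qquad d(j,M_j)=\infty .$$

Let $B(\ell)=\{(j,k):k<\ell_j\}$ be the set of nodes below the plan $\ell$. Its weight telescopes:

$$d(B(\ell))=w(\ell).\tag{3}$$

A *cover* is a set of nodes containing at least one end of every edge of $H$.

**Proposition 1.**

(a) If $\ell$ is a feasible plan, then $B(\ell)$ is a cover.

(b) If $C$ is a cover of finite weight, then $\ell_j=\min\{k:(j,k)\notin C\}$ defines a feasible plan with $B(\ell)\subseteq C$.

**Proof:** (a) Suppose that customer $i$ gives an edge whose ends $(j,k)$ and $(j',k')$ both lie outside $B(\ell)$. Then $\ell_j\le k$ and $\ell_{j'}\le k'$. Hence $a_{j\ell_j}+a_{j'\ell_{j'}}\le a_{jk}+a_{j'k'}<r_i$, contrary to feasibility.

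(b) The minimum exists because $(j,M_j)\notin C$, and $B(\ell)\subseteq C$ by definition. The nodes $(j,\ell_j)$ lie outside a cover, so no two are adjacent. ∎

**Example 1.** One customer requires $5$ from units $p$ and $q$. Levels $1,2$ of $p$ contribute $2,5$ and cost $4,5$. Levels $1,2$ of $q$ contribute $3,5$ and cost $3,6$. Apart from isolated nodes, $H$ is the following path, with weights shown underneath:

$$\begin{array}{ccccccc}(p,1)&-&(q,0)&-&(p,0)&-&(q,1)\\ 1&&3&&4&&3\end{array}$$

The lightest cover is $\{(p,0),(p,1)\}$. It gives the optimal plan $\ell_p=2$, $\ell_q=0$, of cost $5$. The middle edge may seem redundant, since higher pairs of levels already fail. Without it, however, $\{(p,1),(q,1)\}$ would be a cover of weight $4$. Such edges do the work of the order constraints in the earlier constructions.

**Proof of Theorem 1:** We apply the classical network for bipartite vertex cover to $H$. Direct each edge of $H$ from its $L$ end to its $R$ end, with infinite capacity. Give each node $v=(j,k)$ one *terminal arc* of capacity $d(v)$, namely $s\to v$ if $j\in L$ and $v\to t$ if $j\in R$.

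The $s$-$t$ paths are exactly the paths $s\to u\to v\to t$ with $uv$ an edge of $H$. So the cuts of finite capacity are exactly the sets of terminal arcs of the covers of finite weight, and capacity equals weight.

Compute a minimum cut. If its capacity is infinite, then no plan is feasible, by Proposition 1(a) and (3). Otherwise it gives a minimum weight cover $C$, and Proposition 1(b) gives a feasible plan $\ell$ with $B(\ell)\subseteq C$. For any feasible plan $\ell'$, the set $B(\ell')$ is a cover, so

$$w(\ell)=d(B(\ell))\le d(C)\le d(B(\ell'))=w(\ell').$$

Thus $\ell$ is optimal.

In the computation, $\infty$ can be replaced by $1+\sum_j w_{jM_j}$, which exceeds the sum of all finite capacities. The network has $2+\sum_j(M_j+1)$ nodes and is built with one test for each customer and each pair of levels of its two units. The algorithm is therefore polynomial. ∎

## 3. Balance And Integrality For The Set Covering Formulation

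This section keeps the hypotheses and notation of Section 2. Write $z(j,k)=\sum_{h>k}x_{jh}$, so that $z(j,M_j)=0$, and consider the system

$$x\ge 0,\qquad z(u)+z(v)\ge 1\quad\text{for every edge } uv \text{ of } H.\tag{4}$$

This is a set covering formulation of 2-CV-IP in the variables $x$. The vector of a feasible plan satisfies (4) by Proposition 1(a). Conversely, given an integer solution of (4), let $\ell_j$ be the highest $k$ with $x_{jk}>0$, or $0$ if there is none. Every $z(j,\ell_j)$ is zero, so no two of the nodes $(j,\ell_j)$ are adjacent. Hence $\ell$ is feasible, and it costs no more than $x$.

Inequalities (6) and (7) of [1] are the rows of (4) in which one level is positive and the other is the highest level that fails the customer together with it. Given $x\ge0$, they imply the customer's remaining rows. The one exception is a customer for whom only the pair of zero levels fails, in which case that row must be added.

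A 0/1 matrix is *balanced* if no submatrix is the edge-node incidence matrix of an odd cycle of length at least three.

**Theorem 2.** Let the columns of a 0/1 matrix be partitioned into groups, each labeled $L$ or $R$. Suppose that any two columns in a group are comparable entrywise, and that each row has ones in at most one group of each label. Then the matrix is balanced.

**Proof:** In the incidence matrix of a cycle, no two columns are comparable. The columns of such a submatrix therefore come from distinct groups. Consecutive columns of the cycle have a one in a common row, so their labels differ. Hence the cycle is even. ∎

This includes Theorem 2 of [1]: its first condition makes the columns of each column block comparable, and its other two conditions supply the labels. Taking one group for each unit shows that the matrix of (4) is balanced.

Integrality can be obtained without the theory of balanced matrices, by the usual perturbation argument for bipartite graphs.

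**Proposition 2.** Under the hypotheses of Theorem 1, every extreme point of (4) is integral.

**Proof:** Let $x$ be a nonintegral solution. Since $x_{jk}=z(j,k-1)-z(j,k)$, some value of $z$ is nonintegral. Add $\varepsilon$ to every nonintegral $z(j,k)$ with $j\in L$, subtract $\varepsilon$ from every nonintegral $z(j,k)$ with $j\in R$, and let $x^\varepsilon$ be the resulting vector of differences. The values $z(j,M_j)=0$ do not move, so the perturbed values are the tail sums of $x^\varepsilon$.

A tight constraint of (4) reads either $z(j,k-1)=z(j,k)$ or $z(u)+z(v)=1$, with $u$ and $v$ on opposite sides. In either case its two terms are both integral or both nonintegral, and it stays tight. The other constraints still hold when $|\varepsilon|$ is small. For small $\varepsilon>0$, then, $x$ is the midpoint of the distinct solutions $x^\varepsilon$ and $x^{-\varepsilon}$. ∎
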